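# Finite-Dimensional Filters for Hyperparameter Tuning: Classification and Minimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal likelihood of a state space model can be updated at $O(1)$ cost per sample, and Bottegal and Pillonetto showed that the same holds for the *generalized cross validation* (GCV) score. This paper determines all rotation-invariant criteria with this property. We allow every piecewise smooth statistic and every recursion with continuous dynamics. We prove that a finite-dimensional filter exists exactly when the statistic is, locally, a function of the outputs of a fixed bank of Kalman filters and their derivatives in the noise variance. The variances in the bank may be complex or infinite. All other statistics need memory that grows with the data set size. We also obtain a formula for the minimal filter dimension. For GCV and models of order $n$ it gives $(n+1)(n+2)$, so the GCV filter is minimal. A corresponding classification is proved for adaptive signal estimators.

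## 1 Introduction

Many estimation problems are described by

$$x_{k+1}=A_kx_k+\omega_k,\qquad y_k=C_kx_k+e_k, \tag{1}$$

where the variance $\gamma$ of $e_k$ is unknown. It acts as a regularization parameter and is tuned by minimizing a score. Let $Y$ contain the first $t$ measurements, let $K$ be the covariance of the noiseless outputs, and put $H=K(K+\gamma I)^{-1}$. Two standard scores are

$$\mathrm{ML}=\log\det(K+\gamma I)+Y^T(K+\gamma I)^{-1}Y,\qquad \mathrm{GCV}=\frac{t\,\|Y-HY\|^2}{(t-\operatorname{Tr}H)^2}.$$

On-line use requires updating the score without revisiting old data. The Kalman filter does this for the likelihood, and a bank of filters covers a grid of values of $\gamma$ [2, 14]. For GCV, efficient off-line algorithms go back to [4]. Bottegal and Pillonetto [6] obtained an on-line filter by differentiating the Kalman equations in $\gamma$, and the same device handles Stein's unbiased risk estimate (SURE) [16]. Related recursions are known for the statistics of the EM algorithm [8] and for rational functions of tridiagonal matrices [7].

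These constructions leave three questions open. Which other criteria have a filter? How small can the filter be? Can a different, nonlinear recursion do something that a Kalman bank cannot?

Known necessary conditions address other problems. Nonlinear filtering theory asks which models have finite-dimensional posterior distributions or conditional statistics [11, 15]. Hanzon and Hazewinkel [10] used that approach to study the size of recursive identifiers. Closest to our work is Kronecker's theorem, extended to all continuous recursions by Andersson and Yehudayoff [3]: a convolution can be computed with bounded memory if and only if its generating function is rational. There the target is a given linear map, whereas a tuning rule is a nonlinear function of both the data and the model.

We answer the three questions under one structural assumption, invariance under rotations of the data. This is the principle from which GCV was derived [9]. It is shared by likelihood, Bayesian, unbiased-risk and discrepancy rules, though not by ordinary cross validation. No additive, quadratic or rational form is assumed. These forms are consequences of finite memory.

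Section 2 constructs a family of filters that contains the GCV filter. Section 3 states that this family is exhaustive and gives the minimal dimensions. Section 4 treats examples, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 The rational filter

### 2.1 State space model and invariant statistics

In (1), let $x_k\in\mathbb R^n$ and $y_k\in\mathbb R$. The variables $x_1,\omega_k,e_k$ are centered and uncorrelated, with covariances $P_0,Q_k,\gamma$. Put $Z_k=C_kx_k$, so that $K=\operatorname{Var}(Z_1,\dots,Z_t)$.

At instant $k$ a filter receives $u_k=(C_k,y_k,A_k,Q_k)$, with $P_0$ included in $u_1$. Inputs are *admissible* if $C_k\ne0$ and $P_0,Q_k\succ0$. In this case $K\succ0$. A *filter of dimension $D$* is a recursion

$$\sigma_k=\Phi_k(\sigma_{k-1},u_k)\in\mathbb R^D,\qquad k=1,\dots,t,$$

with fixed $\sigma_0$ and an arbitrary output map $\Theta$.

Let $\mathcal O$ be an open set of pairs $(K,Y)$ with $K\succ0$. The filter *computes $F$ on $\mathcal O$* if the following holds on an open dense subset of the admissible inputs leading to $\mathcal O$: each $\sigma_k$ is a continuous function of $u_1,\dots,u_k$, and $\Theta(\sigma_t)=F(K,Y)$. As in [3], continuity prevents the encoding of many real numbers in one.

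A statistic is *invariant* if $F(OKO^T,OY)=F(K,Y)$ for every orthogonal $O$. We always take $\mathcal O$ invariant and $F$ of class $C^1$ on $\mathcal O$. Piecewise smooth rules are covered by removing their switching surfaces.

Let $\lambda_i$ be the eigenvalues of $K$, with unit eigenvectors $o_i$ signed so that $z_i=o_i^TY\ge0$. An invariant statistic is a function of the pairs $\theta_i=(\lambda_i,z_i)$. A *cell* is the set of $(K,Y)$ for which each $\theta_i$ lies in a prescribed open rectangle $I_i\times I_i'\subset(0,\infty)^2$, where the intervals $I_i$ are disjoint. The cells contained in $\mathcal O$ cover a dense subset of it.

### 2.2 Rational statistics

A *rational space* is a finite-dimensional real vector space $E$ of functions

$$\varphi(\lambda,z)=f(\lambda)+h(\lambda)z^2,\qquad f'\text{ and }h\text{ rational},$$

taken modulo constants. Each member defines the statistic

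$$T_\varphi=\sum_{i=1}^t\varphi(\theta_i)=\operatorname{Tr}f(K)+Y^Th(K)Y.$$

We write $T_E$ for the vector of these statistics over a basis of $E$. It is used only where no eigenvalue of $K$ is a pole.

For $\nu\in\mathbb C\cup\{\infty\}$ define two orders, with maxima taken over $E$:

- $\mu_\nu$ is the largest order of a pole of $h$ at $\lambda=-\nu$.
- $m_\nu$ is the larger of $\mu_\nu$ and the largest order of a pole of $f'$ at $-\nu$. For $\nu=\infty$, use $\lambda f'$ in place of $f'$.

The points with $m_\nu>0$ are the *nodes* of $E$. They are the noise variances used in the bank. With $m=\sum_\nu m_\nu$ and $\mu=\sum_\nu\mu_\nu$, put

$$c_n(E)=\dim E+n\mu+\frac{n(n+1)}2\,m. \tag{2}$$

### 2.3 The rational filter

To treat all nodes alike, choose $\tau>0$ that is not a node and substitute $\gamma=\tau+1/\rho$. The node $\nu$ becomes $\rho_\nu=1/(\nu-\tau)$, with $\rho_\infty=0$. Write $\tilde\lambda=\lambda+\tau$ and $\tilde K=K+\tau I$. Partial fractions give

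$$f'(\lambda)=\ell_f\Big[\frac1{1+\rho\tilde\lambda}\Big],\qquad h(\lambda)=h_0+\ell_h\Big[\frac{\tilde\lambda}{1+\rho\tilde\lambda}\Big]. \tag{3}$$

Here $h_0$ is a constant. The functionals $\ell_f$ and $\ell_h$ are linear combinations of Taylor coefficients in $\rho$ at the points $\rho_\nu$, of orders below $m_\nu$ and below $\mu_\nu$, respectively.

**Rational filter**

*Initialization*

$$P_1=P_0,\qquad \xi_1=0,\qquad T_{\varphi,0}=0.$$

*Update*

$$a_k=\tau+C_kP_kC_k^T,\qquad v_k=1+\rho a_k, \tag{4a}$$

$$\xi_{k+1}=A_k\xi_k+A_kP_kC_k^T\,\frac{y_k-\rho C_k\xi_k}{v_k}, \tag{4b}$$

$$P_{k+1}=A_kP_kA_k^T+Q_k-\frac{\rho}{v_k}A_kP_kC_k^TC_kP_kA_k^T, \tag{4c}$$

$$T_{\varphi,k}=T_{\varphi,k-1}+h_0y_k^2+\ell_f\Big[\frac{\log v_k}{\rho}\Big]+\ell_h\Big[\frac{a_ky_k^2+2y_kC_k\xi_k-\rho(C_k\xi_k)^2}{v_k}\Big]. \tag{4d}$$

At each $\rho_\nu$, only the first $m_\nu$ Taylor coefficients of $P_k$ and the first $\mu_\nu$ of $\xi_k$ are kept. We call them the *retained coefficients*. Conjugate nodes are stored once, and (4d) is run over a basis of $E$. The logarithm is the principal one at nonreal nodes and $\log|\cdot|$ at real nodes.

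**Proposition 1.** *For every $n$ and $t$, the rational filter has dimension $c_n(E)$ and computes $T_E$, hence every function of $T_E$. Its cost per step does not depend on $t$.*

For $E=\operatorname{span}\{(\lambda+\gamma)^{-1},\,z^2(\lambda+\gamma)^{-2}\}$, this is the GCV filter of [6] in other coordinates. The construction extends the differentiation idea of that paper. Our main result is its converse.

## 3 Classification and minimal dimension

### 3.1 Tuning criteria

Let $\epsilon(E)=1$ if $0$ is a node of $E$, and $\epsilon(E)=0$ otherwise.

**Theorem 2.** *Let $n\ge1$. Suppose that a filter of dimension $D$ computes an invariant $C^1$ statistic $F$ on $\mathcal O$, at one horizon $t\ge6(D+1)$. Then every cell in $\mathcal O$ contains a cell on which*

$$F=\Psi(T_E),$$

*where $\Psi$ is of class $C^1$ and $E$ is a rational space with*

$$c_n(E)\le D+\epsilon(E). \tag{5}$$

*If $F$ is real analytic on all pairs with $K\succ0$, the conclusion holds for every cell even when the filter is correct only on some nonempty open set of inputs.*

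Thus a filter either stores more than $t/6-1$ numbers, or can be replaced locally by a rational filter that is no larger, apart from $\epsilon(E)$. That correction concerns only the noise-free variance $\gamma=0$, and it cannot be dropped. For $n=1$, the statistic $\log\det K=\sum_k\log(C_k^2Q_{k-1})$, with $Q_0=P_0$, needs one state, while $c_1(E)=2$.

**Corollary 3.** *Let $F=\Psi(T_E)$ on a cell, where $0$ is not a node of $E$. Suppose that the gradients of $\Psi$ over every nonempty open set span $\mathbb R^{\dim E}$. If $t\ge6c_n(E)$, the minimal dimension of a filter computing $F$ on that cell is exactly $c_n(E)$.*

The number (2) therefore plays for tuning criteria the role that the McMillan degree plays for transfer functions.

### 3.2 Adaptive estimators

One could try to bypass the score and propagate the tuned estimate directly. An estimator $\hat Z(K,Y)\in\mathbb R^t$ is *equivariant* if $\hat Z(OKO^T,OY)=O\hat Z(K,Y)$ for every orthogonal $O$. Examples are the Kalman smoother tuned by any invariant rule, Bayesian averages over $\gamma$, and nonlinear spectral shrinkage. We ask the filter only for the last entry, the estimate of the current signal.

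**Theorem 4.** *There is a universal constant $\kappa$ with the following property. Let $n\ge2$, and let $\hat Z$ be equivariant and $C^1$ on $\mathcal O$. Suppose that a filter of dimension $D$ computes its last entry on $\mathcal O$, at one horizon $t\ge\kappa(D+1)$. Then every cell in $\mathcal O$ contains a cell on which*

$$\hat Z=\sum_j\Psi_j(T_E)\,w_j(K)Y. \tag{6}$$

*Here the $\Psi_j$ are $C^1$, the $w_j$ are fixed rational functions with $w_j(\lambda)z^2\in E$, and $c_1(E)\le\kappa(D+1)$.*

*Conversely, the last entry of (6) is computed by a filter of dimension $c_n(E)+1$.*

So a finite-dimensional equivariant estimator can adapt the weights given to the members of a bank, but it cannot move their variances continuously.

## 4 Examples

### 4.1 Criteria that have a filter

Fix $\gamma>0$. Corollary 3 gives the following minimal dimensions, each valid once $t$ is at least six times the listed value. In robust GCV, $0<\alpha<1$.

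| Criterion | $(\dim E,m,\mu)$ | Minimal dimension |
|---|---|---|
| ML | $(1,1,1)$ | $(n+1)(n+2)/2$ |
| SURE: $\lVert Y-HY\rVert^2+2\sigma^2\operatorname{Tr}H$ | $(1,2,2)$ | $n^2+3n+1$ |
| GCV | $(2,2,2)$ | $(n+1)(n+2)$ |
| Robust GCV [13]: $(\alpha+(1-\alpha)\operatorname{Tr}(H^2)/t)\,\mathrm{GCV}$ | $(3,3,2)$ | $(3n^2+7n+6)/2$ |
| Quasi-optimality: $\gamma^2Y^TK(K+\gamma I)^{-4}Y$ | $(1,4,4)$ | $2n^2+6n+1$ |

The filter of [6] propagates two symmetric matrices, two vectors and two scalars, which makes $(n+1)(n+2)$ numbers. It is therefore minimal. Since GCV is analytic, it remains minimal among filters that need only work near one admissible input sequence.

### 4.2 Rules that need linear memory

*Exact hyperparameter estimates.* Let $\hat\gamma\in(0,\infty)$ minimize ML, SURE or GCV, on a cell where it is $C^1$ and the minimum is nondegenerate. Differentiating the stationarity condition shows that $\partial\hat\gamma/\partial(z_i^2)$ is the value at $\lambda_i$ of a rational function of degree two or three, with a pole at $-\hat\gamma$.

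If $t\ge6(D+1)$, Theorem 2 expresses the same $t$ values by a rational function of degree at most $D+1$ whose poles lie in a fixed finite set. The two functions must coincide, so $\hat\gamma$ is constant on a cell. Its derivatives then vanish, but a nonzero rational function of degree at most three cannot have $t$ zeros. Hence $D>t/6-1$.

*Additive criteria.* If $F=\sum_i\varphi(\theta_i)$ and $t\ge6(D+1)$, the rational function interpolating the values $\partial F/\partial(z_i^2)$ is determined by any $t-1$ of them. So $\varphi$ must be locally affine in $z^2$. The extended exponential criterion of Kou and Efron [12] contains $|z_i|^{4/3}$, and therefore also needs $D>t/6-1$.

### 4.3 Bayesian adaptive filtering

In the Gaussian model, give $\gamma$ a prior $\pi$ with compact support in $(0,\infty)$. The posterior mean of the signal is $w(K)Y$, where $w(\lambda)=\int\lambda(\lambda+\gamma)^{-1}d\pi(\gamma\mid Y)$. Its divided differences are

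$$\frac{w(\lambda_i)-w(\lambda_j)}{\lambda_i-\lambda_j}=\int\frac{\gamma\,d\pi(\gamma\mid Y)}{(\lambda_i+\gamma)(\lambda_j+\gamma)}.$$

Let $i$ and $j$ range over disjoint sets of size $k$. If the support of $\pi$ has at least $k$ points, this matrix is nonsingular, by the integral Cauchy–Binet formula and the positivity of Cauchy determinants. For a rational function, the rank of such a matrix is at most the degree.

Theorem 4 thus shows that the current estimate has a filter of dimension bounded in $t$ only if $\pi$ has finite support. This is the case solved by Magill's bank [14].

## 5 Conclusions

Running a finite bank of Kalman filters and differentiating it in the noise variance is, locally, the only way to propagate an invariant criterion with bounded memory. Formula (2) gives the memory required, and the GCV filter attains it. For $n\ge2$, the same banks account for all finite-dimensional equivariant estimators. The results concern exact computation by filters that receive the model matrices on-line. They do not restrict approximate methods, or filters designed for a single model known in advance.

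## 6 Appendix

### 6.1 Derivation of the rational filter

For $\rho>0$, equations (4a)–(4c) are the Kalman predictor for $\gamma=\tau+1/\rho$, with predicted state $\rho\xi_k$. The innovations factorization [2] gives

$$\det(I+\rho\tilde K)=\prod_kv_k,\qquad Y^T(I+\rho\tilde K)^{-1}Y=\sum_k\frac{(y_k-\rho C_k\xi_k)^2}{v_k}.$$

These identities are rational in $\rho$, so they extend to complex $\rho$. For nonreal $\rho$, the Schur complement $v_k$ lies in the same open half-plane as $\rho$. Hence $\sum_k\log v_k=\sum_i\log(1+\rho\tilde\lambda_i)$, by continuation from $\rho>0$. By (3), up to a constant,

$$T_\varphi=h_0Y^TY+\ell_f\Big[\frac1\rho\sum_i\log(1+\rho\tilde\lambda_i)\Big]+\ell_h\Big[\frac{Y^TY-Y^T(I+\rho\tilde K)^{-1}Y}{\rho}\Big].$$

Substitution yields (4d).

If $v_k(\rho_\nu)\ne0$, the coefficient of order $j$ of each expression in (4) involves only coefficients of order at most $j$. At $\rho=0$ this uses $\rho^{-1}\log v_k=a_k-\rho a_k^2/2+\cdots$. Since $\mu_\nu\le m_\nu$, the truncated recursion is closed, and it stores $c_n(E)$ real numbers.

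The product $v_1\cdots v_k$ is a leading minor of $I+\rho\tilde K$. It can vanish at a node only if $\nu$ is real and negative, and then only on a proper algebraic set of inputs. This proves Proposition 1. ∎

The same factorization gives

$$\big[\tilde K(I+\rho\tilde K)^{-1}Y\big]_t=\frac{a_ty_t+C_t\xi_t}{v_t}. \tag{7}$$

With (3), this proves the converse part of Theorem 4. The extra state holds the output.

### 6.2 Preliminary lemmas

Assume from now on that a filter of dimension $D$ computes $F$ on $\mathcal O$. Split the inputs into a *past* $p=(u_1,\dots,u_s)$ and a *future* $q$, where $s<t$. Only pairs leading to $\mathcal O$ are considered. The first lemma is a rank bound in the spirit of [1, 3].

**Lemma 5.** *For fixed $p$, the gradients $\nabla_pF(p,q)$, as $q$ varies, span a space of dimension at most $D$. This remains true when $P_0$ and the $Q_k$ are only positive semidefinite.*

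**Proof.** Suppose that $q_0,\dots,q_D$ give independent gradients. Independence survives small perturbations, so we may assume that all pairs $(p,q_l)$ lie in the open set where the filter is correct. By the inverse function theorem, $p'\mapsto(F(p',q_l))_{l=0}^D$ is injective on a $(D+1)$-dimensional disc through $p$. This map factors through $\sigma_s$. So $\sigma_s$ is a continuous injection of that disc into $\mathbb R^D$, contradicting invariance of domain. ∎

The past enters $(K,Y)$ only through $Y_1=(y_1,\dots,y_s)^T$ and

$$M=\operatorname{Var}(Z_1,\dots,Z_s,x_{s+1})=\begin{pmatrix}K_1&B\\B^T&\Pi\end{pmatrix}.$$

We may therefore regard $F$ as a function of $(M,Y_1)$ and $q$. Invariance removes the restriction that $M$ come from a model of order $n$.

**Lemma 6.** *The bound of Lemma 5 holds for the gradients with respect to $(M,Y_1)$, at every $M\succ0$ and every $Y_1$.*

**Proof.** Consider the smooth map $\Gamma(p,O)=(OK_1O^T,OB,\Pi,OY_1)$, where $O$ is orthogonal and $p$ ranges over the vector space of pasts. We first show that every $(M,Y_1)$ with $M\succ0$ is attained by a past with positive semidefinite covariances.

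Choose an orthonormal basis successively, so that its first $\min(n,s)$ vectors span a space containing the range of $K_1^{-1}B$, and $K_1^{-1}$ maps the $k$-th vector into the span of the first $k+n$. Then reverse its order. In this basis $K_1^{-1}$ has bandwidth $n$, and $K_1^{-1}B$ vanishes outside its last $n$ rows.

Take a Gaussian vector with covariance $M$. By banded Cholesky factorization, each $Z_k$ is a linear function of its $n$ predecessors plus independent noise. Also, $x_{s+1}$ is a linear function of the last $n$ outputs plus independent noise. The states $x_k=(Z_k,\dots,Z_{k-n+1})^T$, $k\le s$, padded with zeros, give the required past.

Now suppose that $D+1$ futures give independent gradients at some $(M,Y_1)$. By Sard's theorem they do so at a nearby regular value of $\Gamma$. Their pullbacks to a preimage of the kind just built are independent. By invariance they have no component along $O$, which contradicts Lemma 5. ∎

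Both lemmas also apply to the last entry of an equivariant estimator, since rotations of the first $s$ samples leave it unchanged.

The next lemma builds on the classical link between Loewner matrices and rational interpolation [5]. The additional point is that the poles cannot move. We write $\theta_S=(\theta_i)_{i\in S}$.

**Lemma 7.** *Let $h_1,\dots,h_t$ be continuous on a cell, with $t\ge2R+2$. Suppose that for every set $S$ of size $R+1$ and every fixed $\theta_S$, the vectors*

$$\Big(\frac{h_i(\theta)-h_j(\theta)}{\lambda_i-\lambda_j}\Big)_{i\in S}, \tag{8}$$

*over all $j\notin S$ and all values of the other variables, span at most $R$ dimensions. Then, on a subcell,*

$$h_i(\theta)=N_\theta(\lambda_i)/\Delta(\lambda_i)\quad\text{for all }i.$$

*The polynomials have degree at most $R$, $N_\theta$ is continuous in $\theta$, and $\Delta$ is fixed and has no zeros in the intervals $I_i$.*

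**Proof.** Call a nonzero pair of polynomials $(N,\Delta)$ a *solution at $\theta$* if $N(\lambda_i)=\Delta(\lambda_i)h_i(\theta)$ for all $i$. Its degree is the larger of the two degrees. A solution of degree at most $R$ has $\Delta\neq0$.

Given $S$ and $\theta_S$, choose $\alpha\ne0$ orthogonal to all the vectors (8). Then

$$N_S=\sum_{i\in S}\alpha_ih_i(\theta)\prod_{l\in S\setminus\{i\}}(\lambda_l-\lambda),\qquad \Delta_S=\sum_{i\in S}\alpha_i\prod_{l\in S\setminus\{i\}}(\lambda_l-\lambda) \tag{9}$$

is a solution of degree at most $R$, and $\Delta_S$ depends only on $\theta_S$.

Let $(N_\theta,\Delta_\theta)$ be a solution of least degree $k(\theta)$. Every solution $(N,\Delta)$ of degree at most $R$ is a polynomial multiple of it. Indeed, $N\Delta_\theta-N_\theta\Delta$ has $t>2R$ zeros, so $(N,\Delta)$ is a rational multiple of $(N_\theta,\Delta_\theta)$. If the multiplier were not a polynomial, removing its polynomial part would leave a solution of degree below $k(\theta)$. In particular, the least solution is unique up to scale, and $\Delta_\theta$ divides $\Delta_S$.

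The condition $k(\theta)\ge k$ says that a linear system has full column rank, so it is open. Hence $k(\theta)$ equals its maximum on a subcell. There the least solution varies continuously up to scale.

For fixed $\theta_S$, the polynomial $\Delta_S$ has finitely many divisors up to scale. By continuity, $\Delta_\theta$ up to scale does not depend on the variables outside $S$. Using two disjoint sets $S$ shows that it is constant. Normalize it, and shrink the cell to avoid its zeros. ∎

### 6.3 Proof of Theorem 2

We work in a given cell and shrink it when needed. By Lemma 6 we may use the following *test inputs*.

- The past has $K_1=\operatorname{diag}(\lambda_i)_{i\in S}$ and $Y_1=(z_i)_{i\in S}$. The matrix $B$, with rows $b_i^T$, is small, and $\Pi$ is near $I$.
- The next sample has $C_{s+1}=c^T$ and value $y$, where $(|c|^2,y)\in I_j\times I_j'$ for some $j\notin S$.
- The remaining samples are uncorrelated with all others, which is arranged by $A_k=0$. They carry the remaining pairs $\theta_i$.

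Then

$$K=\begin{pmatrix}K_1&Bc\\c^TB^T&c^T\Pi c\end{pmatrix}\oplus\operatorname{diag}(\lambda_i)_{i\notin S\cup\{j\}},$$

and $(K,Y)$ stays in the cell. A Schur complement gives

$$T_\varphi=T^-_\varphi+U_\varphi(P,\xi;c,y)+\sum_{i\notin S\cup\{j\}}\varphi(\theta_i). \tag{10}$$

Here $T_\varphi^-=\sum_{i\in S}\varphi(\theta_i)$, the term $U_\varphi$ is the increment in (4d), and

$$P=\Pi-\sum_{i\in S}\frac{\rho\,b_ib_i^T}{1+\rho\tilde\lambda_i},\qquad \xi=\sum_{i\in S}\frac{z_ib_i}{1+\rho\tilde\lambda_i}. \tag{11}$$

**Step 1: derivatives in the data.** Put $h_i=\partial F/\partial(z_i^2)$. Take $\Pi=I$, $B=b\,\mathbf e_1^T$ with $b\in\mathbb R^S$, $c=\sqrt{\lambda_j}\,\mathbf e_1$ and $y=z_j$.

Differentiate in the $i$-th entry of $b$ at $b=0$. To first order the eigenvalues do not move, while $z_i$ and $z_j$ move at the rates $\sqrt{\lambda_j}\,z_j/(\lambda_i-\lambda_j)$ and $-\sqrt{\lambda_j}\,z_i/(\lambda_i-\lambda_j)$. Thus

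$$(\nabla_bF)_i=2\sqrt{\lambda_j}\,z_iz_j\,\frac{h_i-h_j}{\lambda_i-\lambda_j}.$$

Lemmas 6 and 7, with $R=D$, give $h_i=h_\theta(\lambda_i)$. The rational function $h_\theta$ is continuous in $\theta$ and has a fixed denominator. Its numerator and denominator have degree at most $D$.

**Step 2: derivatives in the eigenvalues.** Define the continuous functions $g_i=\partial F/\partial\lambda_i-z_i^2h_\theta'(\lambda_i)$. Then

$$\sum_lg_l\,d\lambda_l=dF-d\big(Y^Th(K)Y\big)\big|_{h=h_\theta}, \tag{12}$$

where $h$ is held fixed in the differentiation.

Use the inputs of Step 1 at $b=\varepsilon\mathbf 1$. By (10), the statistics $Y^Th(K)Y$ that occur depend on $b$ only through at most $2D$ retained coefficients of $P_{11}$ and the first entry of $\xi$. As the future varies, the $b$-components of (12) therefore span at most $3D$ dimensions.

The perturbed eigenvalues are

$$\lambda_i+\frac{\lambda_jb_i^2}{\lambda_i-\lambda_j}+O(|b|^4)\quad(i\in S),\qquad \lambda_j-\sum_{i\in S}\frac{\lambda_jb_i^2}{\lambda_i-\lambda_j}+O(|b|^4),$$

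where $b_i$ here denotes an entry of $b$. These expansions are analytic and may be differentiated. The $b$-component of (12), divided by $2\varepsilon\lambda_j$, thus tends to $\big((g_i-g_j)/(\lambda_i-\lambda_j)\big)_{i\in S}$ as $\varepsilon\to0$.

Rank cannot increase in a limit. Lemma 7, with $R=3D$, gives $g_i=g_\theta(\lambda_i)$, with a fixed denominator and degrees at most $3D$. Setting $f_\theta'=g_\theta$ and $\varphi_\theta=f_\theta+h_\theta z^2$, we obtain

$$\nabla_{\theta_i}F(\theta)=\nabla\varphi_\theta(\theta_i)\quad\text{for all }i. \tag{13}$$

**Step 3: the representation.** Let $E$ be the span of the functions $\varphi_\theta$. It is a rational space. Shrink the cell until $\dim E$ is minimal, so that every subcell gives the same span.

If $\varphi\in E$ has zero gradient at $3D+1$ of the points $\theta_i$, the degree bounds force $h=0$ and then $f'=0$. Hence $T_E$ is a submersion in any $3D+1$ of the variables $\theta_i$. By (13), $dF$ is a combination of the components of $dT_E$. So $F=\Psi(T_E)$ on a subcell, with $\Psi$ of class $C^1$.

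The coordinates of $\varphi_\theta$ in the chosen basis are $\nabla\Psi(T_E(\theta))$. Therefore the gradients of $\Psi$ over any nonempty open subset of the range of $T_E$ span $\mathbb R^{\dim E}$.

It remains to prove (5). Use test inputs with $|S|=2D+4$, so that at least $3D+1$ uncorrelated samples remain. Varying them moves $T_E$ over an open set without changing its gradient with respect to the past. Hence each such gradient of $T_\varphi$ is a combination of gradients of $F$. By Lemma 6,

$$\dim\operatorname{span}\{\nabla_{\rm past}(T_\varphi^-+U_\varphi):\ \varphi\in E,\ c,\ y\}\le D. \tag{14}$$

These functions depend on the past through the vector $X\in\mathbb R^{c_n(E)}$ formed by $T_E^-$ and the retained coefficients of (11). We now study the observability and reachability of $X$.

**Step 4: observability.** Linearize at $P\equiv I$, $\xi\equiv0$. For $c=\sqrt\beta\,\mathbf e$ with $|\mathbf e|=1$, the variation of $T^-_\varphi+U_\varphi$ is

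$$\delta T_\varphi^-+\beta\,\ell_f\Big[\frac{\mathbf e^T\delta P\,\mathbf e}{1+\rho\tilde\beta}\Big]+2y\sqrt\beta\,\ell_h\Big[\frac{\mathbf e^T\delta\xi}{1+\rho\tilde\beta}\Big]+y^2\beta\,\ell_h\Big[\frac{\mathbf e^T\delta P\,\mathbf e}{(1+\rho\tilde\beta)^2}\Big]. \tag{15}$$

Suppose that this vanishes for all $\varphi,\mathbf e,\beta,y$. We use two elementary facts.

First, the Taylor coefficients of $(1+\rho\tilde\beta)^{-1}$, of all orders and at distinct points, are linearly independent functions of $\beta$. They have distinct poles or pole orders, or are polynomials of distinct degrees. The same holds for $(1+\rho\tilde\beta)^{-2}$.

Second, suppose that the highest coefficient used by a functional $\ell$ at $\rho_\nu$ has order $k-1$. Then $G\mapsto\ell[wG]$ has zero component at $\rho_\nu$ only if the first $k$ coefficients of $w$ vanish there.

The term in $y$ now shows that all retained coefficients of $\delta\xi$ vanish. The term in $y^2$ shows that the first $\mu_\nu$ coefficients of $\delta P$ vanish at each node.

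Divide the remaining terms by $\beta$. The function $1/\beta$ is a multiple of $(1+\rho\tilde\beta)^{-1}$ at $\rho=-1/\tau$, which corresponds to $\nu=0$. If $0$ is not a node, independence gives $\delta X=0$.

If $0$ is a node, the only coefficient of $\delta P$ that can survive is the last retained one at that node, say $W$. This requires $m_0>\mu_0$. The equations then read $\delta T^-_\varphi=k_\varphi\,\mathbf e^TW\mathbf e$, with constants $k_\varphi$ not all zero. So $W$ is a multiple of $I$ and determines $\delta T_E^-$.

In both cases the kernel has dimension at most $\epsilon(E)$. Finitely many choices of $(\varphi,c,y)$ achieve this bound, so it persists for $\Pi=I$ and all small $B$. By (14), at such a past,

$$\operatorname{rank}\frac{\partial X}{\partial(\text{past})}\le D+\epsilon(E)\le D+1. \tag{16}$$

**Step 5: reachability.** Split $S$ into two sets $S_0,S_1$ of size $D+2$.

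Put $b_i=0$ on $S_0$, so that these $\theta_i$ affect only $T_E^-$. A nonzero member of $E$ has nonzero gradient somewhere in each rectangle. Choosing the points successively, we obtain rank at least $\min(\dim E,D+2)$ in $T_E^-$.

Next choose $n(n+1)/2$ vectors $\mathbf e$, including the coordinate vectors, such that the matrices $\mathbf e\mathbf e^T$ form a basis of the symmetric matrices. Assign as many indices of $S_1$ as possible to these vectors, at most $m$ to each. Put $b_i=\varepsilon\mathbf e$ for assigned indices, with $\varepsilon>0$ small, and $b_i=0$ otherwise.

Suppose that $\mathbf e$ receives $k$ indices. Vary the lengths of the corresponding $b_i$, and vary $\Pi$ along $\mathbf e\mathbf e^T$. By (11), this produces

$$\delta P=\frac{N(\rho)}{\prod_i(1+\rho\tilde\lambda_i)}\,\mathbf e\mathbf e^T,$$

where the product is over those indices and $N$ is any polynomial of degree at most $k$. By Hermite interpolation, the retained coefficients have rank $\min(k+1,m)\ge k$. These ranks add over the vectors $\mathbf e$.

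By (16), not all $D+2$ indices can have been assigned. So every $\mathbf e$ received $m$ indices, and the rank in $P$ is $mn(n+1)/2$.

Finally, vary the $z_i$ assigned to a coordinate vector. This leaves $P$ unchanged and produces every numerator of degree below $m$ in that coordinate of $\xi$. Since $\mu\le m$, the rank in $\xi$ is $n\mu$.

The three groups of variations form a block triangular system. Thus

$$\min(\dim E,D+2)+n\mu+\frac{n(n+1)}2m\le D+\epsilon(E).$$

The minimum must equal $\dim E$, and (5) follows.

**The analytic case.** The filter was used only through Lemma 5, which asserts that certain minors vanish as functions of $(p,q_0,\dots,q_D)$. If the filter is correct on an open set, these minors vanish on an open set. If $F$ is analytic, they then vanish on a connected component of the admissible tuples. For $n\ge2$ there is only one component. For $n=1$, the changes $(C_k,y_k)\mapsto(-C_k,-y_k)$ preserve $F$ and permute the components transitively. So the conclusion of Lemma 5 holds everywhere. ∎

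### 6.4 Proof of Corollary 3

Proposition 1 gives the upper bound. Suppose that a filter has dimension $D<c_n(E)$. Then $t\ge6(D+1)$, and Theorem 2 gives $F=\Psi'(T_{E'})$ on a subcell, with $c_n(E')\le D+\epsilon(E')$.

Let $(\varphi_j)$ and $(\varphi_j')$ be the bases of $E$ and $E'$. At each $\theta$, the function

$$\sum_j(\partial_j\Psi)\varphi_j-\sum_j(\partial_j\Psi')\varphi'_j$$

has zero gradient at all $t$ points $\theta_i$. Its two rational parts have numerators of degree at most $c_n(E)+c_n(E')<t$, so it is zero. The same count shows that $T_E$ is a submersion.

The spanning assumption now gives $E\subset E'$. Since $0$ is not a node of $E$, we have $c_n(E')\ge c_n(E)+\epsilon(E')$. Hence $D\ge c_n(E)$, a contradiction. ∎

### 6.5 Proof of Theorem 4

Call a quantity *bounded* if it is at most a universal constant times $D+1$. Only boundedly many indices are needed at a time, which determines $\kappa$. On a cell, equivariance gives $\hat Z=\sum_i\psi_i(\theta)o_i$, with $\psi_i$ of class $C^1$.

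**Step 1: a common rational statistic.** If the last sample carries $\theta_l$ and is uncorrelated with the others, the output is $\psi_l(\theta)$. Steps 1 and 2 of Section 6.3 therefore apply to $\psi_l$ as a function of the $\theta_i$ with $i\ne l$. The pair $\theta_l$ is one more future variable, which does not affect the proof of Lemma 7.

For fixed $S$ and $\theta_S$, the bound of Lemma 6 holds jointly for all $l\notin S$. So the same $\alpha$, and the same $\Delta_S$ in (9), serve for all these $l$. Using two disjoint sets $S$, we find a common denominator of bounded degree for the functions $h_\theta$ of all the $\psi_l$. The bound derived from (12) is then also joint in $l$, and the same argument applies to the functions $g_\theta$.

Thus (13) holds for every $\psi_l$ and every $i\ne l$, within one rational space $E$ with bounded $c_1(E)$. The map $(\theta_l,T_E)$ is a submersion, and $d\psi_l$ is a combination of its differentials. On a subcell we obtain

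$$\psi_l(\theta)=\chi_l(\theta_l,\eta),\qquad \eta=T_E(\theta),$$

with $\chi_l$ of class $C^1$.

**Step 2: the linear part.** Take the test past with $\Pi=I$ and $B=b\,\mathbf e_1^T$, but use a different future. Keep the first state coordinate constant. Generate the uncorrelated samples from the second coordinate, which is where $n\ge2$ is used. Let the last sample read the first coordinate, with $C_t=\sqrt{\lambda_l}\,\mathbf e_1^T$ and $y_t=z_l$ for some $l\notin S$.

The output is $\sum_i\chi_i(\theta_i,\eta)\,[o_i]_t$. Define its *frozen gradient* to be its gradient in $b$ with $\eta$ held fixed. By (10), $\eta$ depends on $b$ through boundedly many coefficients of (11). So the frozen gradients, over all these futures, span a space of dimension at most some bounded $R$.

At $b=0$, the frozen gradient is $\sqrt{\lambda_l}$ times

$$\Big(\frac{\chi_i(\theta_i,\eta)-z_i\,\partial_z\chi_l(\theta_l,\eta)}{\lambda_i-\lambda_l}\Big)_{i\in S}. \tag{17}$$

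Take $|S|=R+1$, fix $\theta_S$ at a base point, and choose $\alpha\ne0$ orthogonal to all the vectors (17). The uncorrelated samples move $\eta$ independently of $\theta_l$. Hence, near the base point and for every $l\notin S$,

$$\partial_z\chi_l(\lambda,z,\eta)=w(\lambda,\eta):=\frac{\sum_{i\in S}\alpha_i\chi_i(\theta_i,\eta)/(\lambda_i-\lambda)}{\sum_{i\in S}\alpha_iz_i/(\lambda_i-\lambda)},$$

away from the finitely many zeros of the denominator.

A second set, disjoint from $S$, gives the same rational function $w$, because the two formulas agree on an interval for any $l$ outside both sets. So the identity holds for all $l$.

By construction, $w=\sum_j\Psi_j(\eta)w_j(\lambda)$, where the $w_j$ are fixed rational functions with a common denominator and bounded degrees. Integrating in $z$ on a subcell gives

$$\chi_i=z_i\,w(\lambda_i,\eta)+r_i(\lambda_i,\eta),$$

with $r_i$ of class $C^1$.

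**Step 3: the remainder vanishes.** By (7), for fixed $\eta$ the last entry of $w(K,\eta)Y$ depends on $b$ through a fixed, bounded set of Taylor coefficients of (11). Subtracting it, we see that the frozen gradients of $\sum_ir_i[o_i]_t$ span at most $R'$ dimensions, with $R'$ bounded.

At $b=0$ these gradients are proportional to $(r_i/(\lambda_i-\lambda_l))_{i\in S}$. Suppose that $R'+1$ of the $r_i$ were nonzero at some point. Taking these indices as $S$, and $R'+1$ other indices as $l$, would give a nonsingular scaled Cauchy matrix. Hence at most $R'$ of the $r_i$ are nonzero at any point.

Choose a point where the set $\mathcal N=\{i:r_i\ne0\}$ is largest. Nearby, $r_i$ vanishes identically for $i\notin\mathcal N$. So does $\partial_\lambda r_i$, because $(\lambda_i,\eta)$ is a submersion.

Suppose that $l\in\mathcal N$. Take $S$ of size $2R'+2$, disjoint from $\mathcal N$, and write $\beta=\lambda_l$. The other indices of $\mathcal N$ are uncorrelated with the last sample, so only the term $r_l[o_l]_t$ contributes. Its eigenvalue and the last entry of its eigenvector are

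$$\beta+\sum_{i\in S}\frac{\beta b_i^2}{\beta-\lambda_i}+O(|b|^4),\qquad 1-\frac12\sum_{i\in S}\frac{\beta b_i^2}{(\beta-\lambda_i)^2}+O(|b|^4).$$

The frozen gradient at $b=\varepsilon\mathbf 1$, divided by $\varepsilon\beta$, therefore tends to

$$\Big(\frac{2\,\partial_\lambda r_l}{\beta-\lambda_i}-\frac{r_l}{(\beta-\lambda_i)^2}\Big)_{i\in S}.$$

For $R'+1$ distinct nearby values of $\beta$, these vectors are independent. Indeed, a vanishing combination is a rational function of $\lambda_i$ with $2R'+2$ zeros and a numerator of degree at most $2R'+1$. It is identically zero, and its double poles force all coefficients to vanish, since $r_l\ne0$.

This contradicts the bound $R'$, so $\mathcal N$ is empty. Adding the functions $w_j(\lambda)z^2$ to $E$ keeps $c_1(E)$ bounded and yields (6). ∎
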